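# Uniqueness of the SVM Solution without Strict Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the uniqueness criteria of Burges and Crisp from the quadratic regularizer to an arbitrary convex one, in both pattern recognition and regression estimation. The main result concerns Mangasarian's generalized SVM with a radial kernel, such as the Gaussian, Laplace or Matérn kernel. For almost every training set in two or more dimensions, three support vectors suffice to make the expansion coefficients unique, and three nonzero coefficients suffice to make the dual solution unique. Examples show that the first assertion fails with two support vectors, and fails in one dimension. If the regularizer is a norm, a nonzero solution with at least three support vectors has a unique threshold as well. For linear machines we also prove a converse to a result of Burges and Crisp: for almost all data, a nontrivial solution whose support vectors are all at bound is never unique.

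## 1 Introduction

Training a support vector machine (SVM) is a convex problem, so its solutions form a convex set. Burges and Crisp [1] determined when this set is a single point. They showed that the weight vector is always unique, and that the threshold can move exactly when certain sums of error penalties balance. The first step rests on strict convexity of the regularizer $\frac12\|w\|^2$, as do later treatments of other kernel methods and costs [2], [3]. They suggested that the analysis should extend to Mangasarian's generalized SVM [4]. That machine, however, allows any convex regularizer, and with the common choice $\|w\|_1$ no term of its objective is strictly convex.

For piecewise linear problems there are tests of whether a given minimizer is the only one [5], but they do not say how often the test is passed. For polyhedral regularizers with the squared cost, and in some cases other smooth strictly convex costs, uniqueness is known for almost every design matrix [6], [7], [8], [9]. Two obstacles separate these results from the generalized SVM. Its cost is neither smooth nor strictly convex. More seriously, its design matrix is a kernel matrix, and kernel matrices form a null set, about which a statement on almost every matrix says nothing. In this paper we remove both obstacles, and we allow every convex regularizer.

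All the problems below take the form: minimize

$$F(w,b)=\Omega(w)+\sum_{i=1}^l V_i(t_i),\qquad t_i=(Xw)_i+b. \tag{1}$$

Here $X$ is an $l\times d$ matrix, $\Omega:\mathbb R^d\to(-\infty,\infty]$ is closed, proper and convex, and the costs $V_i:\mathbb R\to\mathbb R$ are convex. Since the costs are finite, the sum and chain rules for subgradients [10] show that $(w,b)$ is a solution if and only if some $a\in\mathbb R^l$ satisfies the Karush Kuhn Tucker (KKT) conditions

$$\sum_i a_i=0,\qquad X^Ta\in\partial\Omega(w),\qquad -a_i\in\partial V_i(t_i). \tag{2}$$

We call $a$ a dual solution, and the points with $a_i\ne0$ its support vectors. A dual solution satisfies (2) with every primal solution. Indeed, the subgradient inequalities in (2), evaluated at a second solution $(w',b')$, add up to $F(w',b')\ge F(w,b)$, so each is an equality.

The following theorem will take the place of strict convexity. Its proof combines the saddle point inequalities behind the envelope theorem of Milgrom and Segal [11] with a covering argument like that of Cox [12].¹

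**Theorem 1:** Let $X(\theta)$ be continuously differentiable on an open subset of a Euclidean space. For almost every $\theta$, the vector $\Gamma(\theta,a,w)=\nabla_\theta\big(a^TX(\theta)w\big)$ is the same for all primal solutions $(w,b)$ and dual solutions $a$ at $\theta$.²

**Proof:** Let $\varphi(\theta)$ be the optimal value, and let $(w_1,b_1,a_1)$ and $(w_2,b_2,a_2)$ satisfy (2) at $\theta_1$ and $\theta_2$. Put $\Delta=X(\theta_2)-X(\theta_1)$. Adding the subgradient inequalities at the first solution, and then those at the second, gives

$$-a_1^T\Delta w_2\ \le\ \varphi(\theta_2)-\varphi(\theta_1)\ \le\ -a_2^T\Delta w_1. \tag{3}$$

Call $(\theta,a,w,a',w')$ bad if both pairs are optimal at $\theta$ and give different values of $\Gamma$. Take a bad tuple, with values $\Gamma_0\ne\Gamma_0'$, and put $\nu=\Gamma_0-\Gamma_0'$. Surround it by a product of five open balls on which the two values stay within $\|\nu\|/4$ of $\Gamma_0$ and $\Gamma_0'$ respectively.

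For two bad tuples in this product, put $h=\theta_2-\theta_1$. By (3) and the mean value theorem, $\varphi(\theta_2)-\varphi(\theta_1)$ is within $\|\nu\|\|h\|/4$ of both $-\Gamma_0\cdot h$ and $-\Gamma_0'\cdot h$. Hence $|\nu\cdot h|\le\|\nu\|\|h\|/2$. The corresponding values of $\theta$ therefore lie on a Lipschitz graph over $\nu^\perp$, which is a null set. Countably many such products cover all bad tuples. $\square$

In Sections 2 and 3 the data are $z=(z_1,\dots,z_l)$ with $z_i\in\mathbb R^n$, and $X$ is the kernel matrix

$$K_{ij}=\kappa(d_{ij}),\qquad d_{ij}=\|z_i-z_j\|^2.$$

We call the kernel *transcendental* if $\kappa$ is real analytic on $(0,\infty)$ and its derivative $\kappa'$ is not an algebraic function. The value $\kappa(0)$ is arbitrary, and Mercer's condition is not needed. A nonzero algebraic function cannot decay faster than every power, so the Gaussian kernel $\kappa(s)=e^{-\gamma s}$, the Laplace kernel $e^{-\gamma\sqrt s}$ and the Matérn kernels all qualify.

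Throughout, the kernel, $\Omega$ and the $V_i$ are fixed first. "Almost every" then refers to Lebesgue measure on the inputs.

## 2 The Case of Pattern Recognition

Given labels $y_i\in\{\pm1\}$, penalties $C_i>0$ and an exponent $p\ge1$, the generalized SVM minimizes

$$F=\Omega(w)+\sum_i C_i\xi_i^p \tag{4}$$

subject to

$$y_i\Big(\sum_j w_jK_{ij}+b\Big)\ge1-\xi_i,\qquad \xi_i\ge0. \tag{5}$$

Eliminating the slacks gives (1) with $V_i(t)=C_i(1-y_it)_+^p$. The usual Lagrange multipliers are $\alpha_i=y_ia_i$, and for $p=1$ a support vector is at bound if $\alpha_i=C_i$. For a given solution define, as in [1],

$$\mathcal N_1=\{i:y_i=1,\ t_i<1\},\qquad \mathcal N_2=\{i:y_i=-1,\ t_i>-1\},$$
$$\mathcal N_3=\{i:y_i=1,\ t_i=1\},\qquad \mathcal N_4=\{i:y_i=-1,\ t_i=-1\}.$$

Write $e_i$ for the coordinate vectors of $\mathbb R^l$. Our main result is the following.

**Theorem 2:** Let $n\ge2$, let the kernel be transcendental, and let $\Omega$ be any closed proper convex function. For almost every $z$, every solution $(w,b)$ of (4), (5) and every dual solution $a$ have these properties.

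(i) If another solution has $w'\ne w$, then either there are no support vectors, or there are exactly two, $i$ and $j$, and $w'-w$ is a multiple of $e_i+e_j$.

(ii) If $a'\ne a$ is another dual solution, then either $w=0$, or $a'$ differs from $a$ in exactly two coordinates $i,j$ and $w$ is a multiple of $e_i+e_j$.

(iii) Suppose there are at least three support vectors. Then all solutions have the same $w$. For $p>1$ the solution is unique. For $p=1$ it fails to be unique if and only if one of the following holds:

$$\sum_{i\in\mathcal N_2\cup\mathcal N_4}C_i=\sum_{i\in\mathcal N_1}C_i, \tag{6}$$

$$\sum_{i\in\mathcal N_1\cup\mathcal N_3}C_i=\sum_{i\in\mathcal N_2}C_i. \tag{7}$$

In that event all support vectors are at bound. Under (6) none lies in $\mathcal N_3$, and under (7) none lies in $\mathcal N_4$.

The difficulty is that only $nl$ coordinates are available to perturb the $l(l-1)/2$ off-diagonal entries of $K$. We need two lemmas. The first says that no polynomial can detect this dependence.

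**Lemma 1:** Let $n\ge2$, and let the components of $\psi=(\psi_1,\dots,\psi_q)$ be analytic on $(0,\infty)$ and algebraically independent over the field $\mathbb R(s)$ of rational functions. Then any nonzero polynomial in the coordinates of the $z_i$ and of the $\psi(d_{ij})$, $i<j$, takes a nonzero value at almost every $z$.

**Proof:** Put $x=z_l$ and $\zeta=(z_1,\dots,z_{l-1})$. Let $f_1,\dots,f_N$ be distinct monomials in the coordinates of $x$ and of the $\psi(\|x-z_j\|^2)$, $j<l$. Let $D=\{x:\|x\|>1\}$ and $Y=\{\zeta:\|z_j\|<1\text{ for all }j\}$.

We first claim that if $\sum_\mu c_\mu(\zeta)f_\mu(x,\zeta)=0$ on $D\times Y$, with $c_\mu$ analytic on $Y$, then all $c_\mu$ vanish. Use induction on the number of indices $j$ occurring in the monomials. If none occurs, the claim is the linear independence of monomials in $x$. Otherwise choose one, and group the relation by multi-indices $\beta$ as

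$$\sum_\beta R_\beta(x,\zeta)\,\psi(\|x-z_j\|^2)^\beta=0,$$

where each $R_\beta$ is a sum of the original form whose monomials do not involve $j$.

Fix $z_j\neq0$. Apply any partial derivative $\partial$, of any order, in the remaining components of $\zeta$, and then set those components to zero. The factors $\psi(\|x-z_j\|^2)^\beta$ are unaffected. Each $\partial R_\beta$ is a polynomial in $x$ and in $\psi$ and its derivatives at $\|x\|^2$. Thus it is a polynomial in $x$ on each sphere about the origin.

Since $n\ge2$, every point of $D$ lies on a circle about the origin whose plane contains $z_j$. On a suitable arc of this circle, $x$ is an algebraic function of $s=\|x-z_j\|^2$, and hence so is each $\partial R_\beta$. Algebraic independence over $\mathbb R(s)$ persists over algebraic extensions. So each $\partial R_\beta$ vanishes on the arc, and therefore on the circle. By analyticity $R_\beta\equiv0$, and the induction hypothesis proves the claim.

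Now let $\rho$ be the largest size of a minor $\det\big(f_\mu(x_\nu,\zeta)\big)$, with fixed points $x_\nu\in D$, that is not identically zero on $Y$. If $\rho<N$, adjoin another monomial and a variable point $x$. Expanding the resulting zero determinant gives a relation that contradicts the claim. Hence $\rho=N$. The $N\times N$ minor is analytic on the connected set of $\zeta$ for which no $z_j$ equals any $x_\nu$, so it is nonzero almost everywhere. Thus the functions $f_\mu(\cdot,\zeta)$ are linearly independent for almost every $\zeta$.

The lemma follows by induction on $l$, the case $l=1$ being clear. The given polynomial is a combination of monomials $f_\mu$ whose coefficients are polynomials of the same kind in $l-1$ points. For almost every $\zeta$ some coefficient is nonzero. The combination is then a nonzero analytic function of $x$ on the connected set $\mathbb R^n\setminus\{z_1,\dots,z_{l-1}\}$, and Fubini's theorem finishes the proof. $\square$

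The second lemma solves the equation that Theorem 1 will supply. That equation describes an equilibrium stress on a framework of bars, in the sense of rigidity theory [13], and we count the dimensions of such stresses.³

**Lemma 2:** Let $n\ge2$, let the kernel be transcendental, and fix a nonzero $\lambda\in\mathbb R^l$. For almost every $z$ the following holds. Let $u,v\in\mathbb R^l$ be nonzero, with $\sum_iu_i=0$ and $\nabla_z(u^TKv)=0$. If $u$ has more than three nonzero entries, assume also that $\operatorname{supp}\lambda\subsetneq\operatorname{supp}u$, and that $\lambda\cdot u=0$ or $\lambda^TKv=0$. Then, for some $i\ne j$, $u$ is a multiple of $e_i-e_j$ and $v$ is a multiple of $e_i+e_j$.

**Proof:** For $i\ne j$ put $M_{ij}=u_iv_j+u_jv_i$ and $k_{ij}=\kappa'(d_{ij})$. The gradient condition reads

$$\sum_{j\ne i}M_{ij}k_{ij}(z_i-z_j)=0\qquad\text{for all }i. \tag{8}$$

It suffices to show that all $M_{ij}$ vanish. For then $v$ vanishes off $\operatorname{supp}u$, and any two of the ratios $v_i/u_i$ on $\operatorname{supp}u$ sum to zero. Three such ratios would force $v=0$. So $u$ has exactly two nonzero entries, and the conclusion follows.

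*Step 1: passing to free variables.* There are two alternatives.

(A) The functions $\kappa'$ and $\kappa$ are algebraically independent over $\mathbb R(s)$. We then treat $z$, the $k_{ij}$ and the $K_{ij}$, $i<j$, as free variables.

(B) Some nonzero polynomial satisfies $Q(s,\kappa'(s),\kappa(s))\equiv0$. Take $Q$ of least degree. Neither $\kappa'$ nor $\kappa$ is algebraic, so the partial derivatives $Q_2,Q_3$ in the last two arguments are nonzero polynomials. By minimality and analyticity, they vanish along this curve for only countably many $s$. Hence for almost every $z$ and all $i<j$,

$$Q=0\quad\text{and}\quad Q_2Q_3\ne0\qquad\text{at }(d_{ij},k_{ij},K_{ij}). \tag{9}$$

We then treat $z$ and the $k_{ij}$ as free variables, and allow any $K_{ij}$ satisfying (9).

In both alternatives $K$ remains symmetric with diagonal $\kappa(0)$. The values of the free variables at which (8) and the other hypotheses can be met with $M\ne0$ form a semialgebraic set. We shall show that it is null. It then lies in the zero set of a nonzero polynomial, and by Lemma 1 the true values avoid it for almost every $z$.

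By Fubini's theorem we may fix $z$, with the points distinct and no three collinear. In (A) we may also fix $K$, with $(K\lambda)_i\ne0$ for all $i\notin\operatorname{supp}\lambda$. We may assume that all $k_{ij}\ne0$. Finally, fix the nonempty graph $E=\{ij:M_{ij}\ne0\}$, for which there are finitely many choices. It is enough to show that the possible vectors $k_E=(k_{ij})_{ij\in E}$ form a set of dimension less than $|E|$.

*Step 2: the rank of (8).* Let $T$ be the set of vertices that meet $E$, let $\tau=|T|$, and let $m-1$ be the least degree in $T$. Put $\omega_{ij}=M_{ij}k_{ij}$, which is nonzero on $E$. One or two edges cannot balance in (8), so $4\le m\le\tau$. Regarded as a linear system in $\omega\in\mathbb R^E$, (8) has some rank $r$, and a solution space $S$ of dimension $|E|-r$.

Order $T$. At each vertex choose two edges to earlier vertices, or all of them if there are fewer than two. The corresponding columns of the system are independent. Indeed, in a linear relation among them, consider the last vertex for which a chosen edge has nonzero coefficient; the equation at that vertex would balance one or two independent vectors.

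In a uniformly random order, the number of earlier neighbours of a vertex of degree $\delta$ is uniform on $\{0,\dots,\delta\}$. On average that vertex contributes $2-3/(\delta+1)\ge2-3/m$ edges. Therefore

$$r\ \ge\ \tau(2-3/m)\ =\ \tau+m-3+(\tau-m)(1-3/m). \tag{10}$$

*Step 3: counting parameters.* The vector $k_E$ is determined by the triple $(u_T,v_T,\omega)$. The scalings $(u,v,\omega)\mapsto(cu,c'v,cc'\omega)$, with $c,c'>0$, preserve the hypotheses and leave $k_E$ fixed. Their orbits have dimension two, since $u_T,v_T\ne0$. So it suffices to show that the possible triples form a set of dimension at most $|E|+1$. In particular it suffices to confine $(u_T,v_T)$ to a set of dimension at most $r+1$.

Suppose first that $(u_j,v_j)\ne0$ for some $j\notin T$. For each $i\in T$, the equation $M_{ij}=0$ makes $(u_i,v_i)$ a multiple of $(u_j,-v_j)$. Thus $u_T$ and $v_T$ are proportional. Such pairs form a set of dimension $\tau+1$, which is at most $r$ by (10). We may therefore assume that $u$ and $v$ are supported in $T$.

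Suppose next that $\tau>m$. Since $r$ is an integer, (10) gives $r\ge\tau+m-2$. Take a vertex $i$ of degree $m-1$. It and its neighbours carry $2m$ parameters. Each of the other $\tau-m$ vertices carries one, because $(u_j,v_j)$ is a multiple of $(u_i,-v_i)\neq0$. The condition $\sum_ju_j=0$ determines $u$ at one neighbour of $i$. This leaves $\tau+m-1\le r+1$ parameters, as required.

*Step 4: the complete graph.* There remains the case $\tau=m$, in which $E$ is complete and $r\ge2\tau-3$. Let

$$U=\Big\{(u,v)\in\mathbb R^T\times\mathbb R^T:\sum_iu_i=0\Big\}.$$

Then $U\times S$ has dimension at most $|E|+2$, so we need only show that the possible triples have empty interior in it.

Triples with some $u_i=0$, $i\in T$, lie in finitely many hyperplanes. For the others $\operatorname{supp}u=T$ has at least four elements, so the hypothesis on $\lambda$ applies. Since $\operatorname{supp}\lambda\subsetneq T$, the equation $\lambda\cdot u=0$ defines a hyperplane of $U$. So does $\lambda^TKv=0$ in alternative (A).

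Suppose, then, that in alternative (B) the equation $\lambda^TKv=0$ can be met on an open set of triples. After shrinking this set, the $K_{ij}$ can be chosen continuously on it. By (9) and the implicit function theorem, each $K_{ij}$ is then locally a nonconstant analytic function of $k_{ij}=\omega_{ij}/M_{ij}$. Fixing $\omega$, we obtain nonconstant analytic functions $B_{ij}$, each defined on an interval, such that

$$\kappa(0)\,\lambda\cdot v+\sum_{ij\in E'}(\lambda_iv_j+\lambda_jv_i)\,B_{ij}(u_iv_j+u_jv_i)=0 \tag{11}$$

on an open subset of $U$. Here $E'$ consists of the edges that meet $\operatorname{supp}\lambda$.

Choose a point of this subset at which the entries of $v$ are nonzero and distinct, and all coefficients $\lambda_iv_j+\lambda_jv_i$ in (11) are nonzero. Hold $v$ fixed. The linear forms $u\mapsto M_{ij}$ are nonzero and pairwise nonproportional on $\sum_iu_i=0$. To see this, suppose $M_{ij}-cM_{gh}=c'\sum_\nu u_\nu$ identically, for distinct edges $ij$ and $gh$. Comparing supports excludes $c'=0$. If $c'\ne0$, the two edges cover $T$, so they are disjoint and $v_i=v_j=c'$, contrary to our choice.

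We now use a classical device for sums of ridge functions [14]. Fix $ij\in E'$. For each other edge $gh\in E$, differentiate (11) along a direction in $\sum_iu_i=0$ that annihilates $M_{gh}$ but not $M_{ij}$. Only the term $ij$ survives, and we find that a derivative of $B_{ij}$ vanishes identically. So every $B_{ij}$ in (11) is a polynomial, and (11) holds on all of $U$.

Finally choose $i\in T\setminus\operatorname{supp}\lambda$ and put $v=e_i$ in (11). This gives

$$\sum_{j\in\operatorname{supp}\lambda}\lambda_jB_{ij}(u_j)=0.$$

The $u_j$ in this sum vary independently, since $u_i$ can absorb the constraint. So these $B_{ij}$ are constant, a contradiction. $\square$

**Proof of Theorem 2:** Call a number $c$ *flat* for $V_i$ if $V_i$ is affine with slope $-c$ on some interval of positive length. A convex function on $\mathbb R$ has only countably many flat values, and only countably many kinks (points of non-differentiability). Let $\Lambda$ be the countable set consisting of:

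- the vectors $e_i-e_j$, for $i\neq j$;
- the vectors $c_je_i-c_ie_j$, for $i\neq j$ and nonzero flat values $c_i,c_j$ of $V_i,V_j$;
- for each three distinct indices, and each choice of a kink of each of their costs, one nonzero vector supported on those indices and orthogonal there to both $(1,1,1)$ and the vector of kinks.

For almost every $z$, the conclusion of Theorem 1 holds with $\theta=z$, and that of Lemma 2 holds for all $\lambda\in\Lambda$. Fix such a $z$.

For (i), suppose $a\ne0$, and put $u=a$ and $v=w'-w$. Theorem 1 gives $\nabla_z(u^TKv)=0$. Let $t_i'$ be the outputs of the second solution. Since $-a_i\in\partial V_i(t_i)\cap\partial V_i(t_i')$, for each $i$ either $t_i=t_i'$ or $a_i$ is flat. If there are more than three support vectors, two of them, $i$ and $j$, satisfy the same one of these statements. If it is the first, $\lambda=e_i-e_j$ has $\lambda^TKv=0$. If it is the second, $\lambda=a_je_i-a_ie_j$ has $\lambda\cdot u=0$. So Lemma 2 applies in every case, and gives (i).

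For (ii), suppose $w\ne0$, and put $u=a'-a$ and $v=w$. Again $\nabla_z(u^TKv)=0$. Whenever $u_i\ne0$, the point $t_i$ is a kink of $V_i$. If there are more than three such indices, take three of them and the corresponding $\lambda\in\Lambda$. Then $\lambda^TKv=\sum_i\lambda_i(t_i-b)=0$. Lemma 2 gives (ii).

For (iii), $w$ is unique by (i). If $b'\ne b$ is also optimal, every $V_i$ is affine with slope $-a_i$ between $t_i$ and $t_i+b'-b$. For $p>1$ this forces $a=0$, which is excluded. For $p=1$ it forces every $\alpha_i\in\{0,C_i\}$.

The rest is the argument of [1]. For $p=1$, $F$ is piecewise linear in $b$, with right and left derivatives

$$\sum_{\mathcal N_2\cup\mathcal N_4}C_i-\sum_{\mathcal N_1}C_i\qquad\text{and}\qquad\sum_{\mathcal N_2}C_i-\sum_{\mathcal N_1\cup\mathcal N_3}C_i.$$

So $b$ can increase exactly when (6) holds, and decrease exactly when (7) holds. For $i\in\mathcal N_3$ the slope of $V_i$ to the right of $t_i$ is zero, so (6) gives $a_i=0$. The statement about $\mathcal N_4$ is symmetric. $\square$

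*Corollary:* In Theorem 2, let $\Omega$ be a norm. For almost every $z$, any solution with $w\ne0$ and at least three support vectors is the unique solution, threshold included.

**Proof:** Otherwise every $a_i$ is flat, so $a$ belongs to a countable set that does not depend on $z$. Fix such an $a$, with sum zero and at least three nonzero entries, two of which are $a_i$ and $a_j$. Apply Lemma 2 with $u=a$ and $\lambda=a_je_i-a_ie_j$. For almost every $z$, no $v\ne0$ has $\nabla_z(v^TKa)=0$. Thus $z\mapsto Ka$ is a submersion on an open set of full measure, and preimages of null sets under it are null. But if $w\ne0$, then (2) places $Ka$ on the unit sphere of the dual norm, which is a null set. $\square$

Note that the corollary allows all the $C_i$ to be equal. With the quadratic regularizer, equal penalties can leave $b$ undetermined on an open set of data, as the two-point example of [1] shows. Note also that every point with positive slack is a support vector, so three such points are enough for (iii).

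We give three examples, all with $p=1$, to show that the restrictions in Theorem 2 are needed.

*Two support vectors are not enough.* Take the Gaussian kernel, $\Omega=\|\cdot\|_1$, all $C_i=C>1$, $y_1=1$, and all other labels $-1$. Choose $z_1,z_2$ so that $k=K_{12}$ satisfies $1/(1-k)<C$, and place the other points far from both. For all small $\sigma\ge0$, conditions (2) hold with

$$a=\frac{e_1-e_2}{1-k},\qquad w=\frac{2e_1}{1-k}-\sigma(e_1+e_2),\qquad b=-\frac{1+k}{1-k}+\sigma(1+k).$$

Indeed $t_1=(Ka)_1=1$ and $t_2=(Ka)_2=-1$, while $t_j<-1$ and $|(Ka)_j|<1$ for $j>2$. So the exception in (i) occurs on an open set of data, for every $l\ge2$ and every $n$.

*One dimension is not enough.* Let $n=1$, $l\ge3$ and $\sum_iC_iy_i=0$, and put $a_i=C_iy_i$. The map $G(z)=Ka$ is invariant under translation of the data, so its rank is less than $l$. Apply the constant rank theorem near a point of maximal rank. This gives a small open set $Z$, and a smooth compactly supported function $h$ on $\mathbb R^l$, with $h=0$ and $\nabla h\ne0$ on $G(Z)$.

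For large $R$ the function $H(g)=R\|g\|^2+|h(g)|$ is strongly convex, being the maximum of the two functions $R\|g\|^2\pm h(g)$. Let $\Omega$ be the convex conjugate of $\eta H$, with $\eta>0$. For $z\in Z$ and $g=G(z)$, we have $g\in\partial\Omega(w)$ for every $w$ on the segment $\eta\big(2Rg+[-1,1]\nabla h(g)\big)$. If $\eta$ is small and $b=0$, then all $|t_i|<1$, so (2) holds along the whole segment. Thus $w$ is non-unique throughout $Z$, although all $l$ points are support vectors.

*"Almost every" cannot become "every".* Let $\Omega$ be any norm, and take $a$ as in the last example. Given data in any dimension with $Ka\ne0$, rescale the $C_i$ so that $Ka$ has dual norm one. Choose $w_0\ne0$ with $Ka\in\partial\Omega(w_0)$. Then $(\sigma w_0,0)$ is a solution for all small $\sigma\ge0$.

## 3 The Case of Regression Estimation

Now the $y_i$ are real, and the costs considered in [1] are

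$$V_i(t)=C_i(y_i-t-\epsilon_i)_+^p+C_i^*(t-y_i-\epsilon_i)_+^p, \tag{12}$$

with $C_i,C_i^*,\epsilon_i>0$ and $p\geq1$. In this section $\mathcal N_1,\dots,\mathcal N_4$ denote the sets of indices at which $y_i-t_i$ is, respectively, greater than $\epsilon_i$, equal to $\epsilon_i$, equal to $-\epsilon_i$, and less than $-\epsilon_i$. We can treat all convex costs at once. For a dual solution $a$, let $I_i$ be the closed interval $\{t:-a_i\in\partial V_i(t)\}$.

**Theorem 3:** Parts (i) and (ii) of Theorem 2, and its corollary, hold for arbitrary convex costs $V_i:\mathbb R\to\mathbb R$. Under the same assumptions on $n$ and the kernel, for almost every $z$, if there are at least three support vectors then the solution set is

$$\{w\}\times\bigcap_i\big(I_i-(Xw)_i\big),\qquad X=K. \tag{13}$$

For the costs (12) with $p>1$, this is a single point. For $p=1$ it contains more than one point if and only if

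$$\sum_{i\in\mathcal N_1\cup\mathcal N_2}C_i=\sum_{i\in\mathcal N_4}C_i^*\qquad\text{or}\qquad\sum_{i\in\mathcal N_3\cup\mathcal N_4}C_i^*=\sum_{i\in\mathcal N_1}C_i, \tag{14}$$

and then every $a_i$ belongs to $\{0,C_i,-C_i^*\}$.

**Proof:** The proofs of (i), (ii) and the corollary used only convexity of the costs. Once $w$ is unique, (13) restates (2). If (13) has more than one point, every $a_i$ is flat. The only flat value of (12) for $p>1$ is $0$, and for $p=1$ the flat values are $0$, $C_i$ and $-C_i^*$. For $p=1$, $F$ is piecewise linear in $b$, and the two equations in (14) say that its left and right derivatives, respectively, vanish. $\square$

## 4 Linear Machines with all SVs at Bound

Burges and Crisp showed that non-uniqueness forces all support vectors to be at bound. They also gave formulas for $b$ in the situation where all are at bound and the solution is nevertheless unique. We show that for linear machines this situation almost never arises, apart from trivial solutions. Let the rows of $X$ be the training points $x_i\in\mathbb R^d$, with $d\ge1$.

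**Theorem 4:** Fix $\Omega$ and the convex costs $V_i$. For almost every $X$, every solution $(w,b)$ and dual solution $a$ have these properties.

(i) If $a\ne0$, all solutions have the same $w$. If $w\ne0$, the dual solution is unique.

(ii) In pattern recognition with $p=1$, if $a\ne0$ and $w\ne0$, the solution is non-unique if and only if all support vectors are at bound.

(iii) For general costs, if $w\ne0$ and there are at least three support vectors, the solution is non-unique if and only if every $a_i$ is flat.

**Proof:** With $\theta=X$, Theorem 1 says that the matrix $aw^T$ is the same for all primal and dual solutions. This gives (i). So in (ii) and (iii) the solution set has the form (13), and non-uniqueness makes every $a_i$ flat. In (ii), this means exactly that all support vectors are at bound.

Conversely, suppose that every $a_i$ is flat but $b$ is unique. The intervals in (13) have positive length and meet in one point. So the right endpoint of one, with index $i$, is the left endpoint of another, with index $j\ne i$. Hence

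$$w\cdot(x_i-x_j)=c,\qquad c=\max I_i-\min I_j. \tag{15}$$

There are countably many choices of $(a,i,j)$, and each determines $c$. Fix one. We show that the corresponding set of $X$ is null.

Put $g=X^Ta$, which is a surjective linear function of $X$. By (2), $w\in\partial\Omega^*(g)$, where $\Omega^*$ is the convex conjugate. A convex function has at most one subgradient at almost every point [10]. So, off a null set, $w$ is a measurable function $w(g)$.

If $a$ is not a multiple of $e_i-e_j$, the linear map $X\mapsto(g,x_i-x_j)$ is surjective. For each $g$ with $w(g)\ne0$, equation (15) confines $x_i-x_j$ to a hyperplane, and Fubini's theorem applies. This proves (iii).

For (ii) it remains to consider the case where $i$ and $j$ are the only support vectors. Since $I_i$ is bounded above and $I_j$ below, we have $y_i=1$, $y_j=-1$, $c=2$ and $a=C_i(e_i-e_j)$. Then (15) reads $g\cdot w(g)=2C_i$. Along a ray $g=\sigma g_0$, $\sigma>0$, this says $g_0\cdot w(\sigma g_0)=2C_i/\sigma$. The left side is nondecreasing in $\sigma$ by convexity, and the right side is strictly decreasing. So each ray contains at most one such $g$, and these form a null set. $\square$

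By (i), conditions (6), (7) and (14) also decide uniqueness for linear machines, for almost all data, whenever there is a support vector. If $\Omega$ is strictly convex, then (2) determines $w$ for every $X$, and these criteria hold with no exceptional set, as in [1].

## 5 Discussion

The uniqueness criteria of [1] do not depend on strict convexity of the regularizer. For almost all data, the dependence of the optimal value on the training points already fixes $w$, and only the threshold remains free. For kernel expansions this requires three support vectors and two input dimensions, and both numbers are best possible.

Two questions are left open. Lemma 1 does not apply to algebraic kernels, such as the inverse multiquadric, and we do not know whether Theorem 2 holds for them. Also, the converse in Theorem 4 has been proved only for linear machines.

## Footnotes

¹ Cox's uniqueness lemma requires the objective to be differentiable in the data, which fails for the hinge cost.

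² Gradients are taken with $a$ and $w$ held fixed. Statements about solutions are vacuous when the minimum is not attained.

³ We use the following standard facts [15]. Sets defined by polynomial equations, inequalities and quantifiers are semialgebraic. For such a set, being null, having empty interior, having less than full dimension, and lying in the zero set of a nonzero polynomial are equivalent. If all nonempty fibres of a semialgebraic map have dimension at least $k$, its image has dimension at least $k$ less than its domain. A semialgebraic family of nonempty sets over a nonempty open set has a selection that is continuous on some nonempty open subset.
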